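# A Cauchy–Schwarz Proof of the Generalization Bound for Generative Missing Data Imputation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Deep generative models are often used to fill in missing data. One such method, GANImputer, comes with a generalization error bound for data missing not at random, derived from covering numbers of neural networks. We show that these covering numbers are unnecessary: the Cauchy–Schwarz inequality and one scalar tail estimate, proved here, are enough. The bound is false as printed, so some correction is unavoidable. We prove it for all observation probabilities and Lipschitz activations with an added sampling term. We then recover the printed inequality, at the printed confidence and with constant 27, under conditions weaker than those tacitly used in its original derivation. Counterexamples show that neither of our two conditions can be dropped.**

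***Index Terms*—Missing data, imputation, generalization bound, inverse propensity weighting**

## I. Introduction

An imputation method is trained on the observed entries of a matrix but judged on all of them. When entries are observed with unequal probabilities, it is usual to weight the training error by the inverse probabilities and to bound its gap from the full error [2], [3]. Theorem 1 of [1] states such a bound for GANImputer, which fits a neural generator together with its latent inputs. The proof covers the possible outputs by a finite net, applies Hoeffding's inequality to every net point, and counts the points with a theorem of Bartlett et al. [4].

In this paper, we give a more direct proof. The complexity factor in the bound already dominates the distance between the generator's output and its output at zero. Cauchy–Schwarz therefore removes the network from the problem. For ReLU or Tanh, what remains is a single weighted sum of the observation indicators. The proof uses no lemma of [1] and no result from learning theory.

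We do not prove the printed statement without conditions, because it is false. Its derivation treats a random sum as a constant and absorbs a logarithm into an absolute constant. Our theorem gives the printed inequality whenever those two steps are valid, as well as in further cases, and gives a corrected inequality in general.

Section II reviews earlier work and credits our tools. Section III sets up the problem, and Section IV states the theorem. Section V gives the counterexamples, and Section VI concludes. The whole proof is in the Appendix.

## II. Related work

The closest work is [1], and we know of no other proof of its bound. Schnabel et al. [2] proved an inverse-propensity bound for finite hypothesis classes, and Ma and Chen [3] treated estimated propensities. Fan et al. [5] analyzed autoencoder matrix completion under uniform and nonuniform missingness. The covering theorem of [4], on which [1] relies, is proved by Maurey sparsification and an induction over layers.

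Our tools are classical. Lemma 1 is Maurer's lower-tail inequality [6], combined with the expansion that Panconesi and Srinivasan [7] used for negatively correlated indicators. Kuzborskij et al. [8] applied the same lower-tail inequality to sums of importance weights. Controlling a Euclidean ball by Cauchy–Schwarz is familiar from Rademacher bounds for linear classes [9], and our treatment of activations with $\sigma(0)\neq0$ is an elementary case of bracketing [10]. Our contribution is the observation that these tools suffice, together with the correction of the statement.

## III. Removing the Generator

### A. Setting

Fix $\boldsymbol X\in\mathbb R^{n\times d_x}$ and $\xi>0$ with $\|\boldsymbol X\|_\infty\le\xi$. Let $N=nd_x$. We assume $N\ge3$, since otherwise the confidence $1-2/N$ below says nothing. Sums without a range run over all $N$ entries.

Let $S$ be the random set of observed entries and $m_{ij}$ the indicator of $(i,j)\in S$. The probabilities $p_{ij}=\mathbb E\,m_{ij}>0$ may depend on $\boldsymbol X$. The theorem in [1] leaves the joint law of the mask unspecified. We require only that

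$$
\mathbb P[S\cap A=\emptyset]\le\prod_{(i,j)\in A}(1-p_{ij})\quad\text{for every set of entries }A. \tag{1}
$$

Independent observations satisfy (1) with equality. Uniform sampling of $s$ entries without replacement also satisfies it, because $\binom{N-|A|}{s}/\binom Ns\le(1-s/N)^{|A|}$.

As in [1], the generator is

$$
\hat{\mathcal G}(\boldsymbol z)=\hat{\boldsymbol W}_L\,\sigma\big(\hat{\boldsymbol W}_{L-1}\cdots\sigma(\hat{\boldsymbol W}_1\boldsymbol z)\cdots\big),
$$

where $\sigma$ is $\rho$-Lipschitz, $\boldsymbol z\in\mathbb R^{d_z}$ with $1\le d_z<d_x$, and all layer dimensions are at most $\bar d$. The weights satisfy $\|\hat{\boldsymbol W}_l\|_2\le a_l$ and $\|\hat{\boldsymbol W}_l^\top\|_{2,1}\le a_l'$. Here $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns.

The matrix $\hat{\boldsymbol Z}$ collects the latent vectors $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_n$, and row $i$ of $\hat{\boldsymbol X}$ is $\hat{\mathcal G}(\hat{\boldsymbol z}_i)^\top$. With $w_{ij}=1-m_{ij}/p_{ij}$, the generalization gap is

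$$
\Delta(\hat{\boldsymbol X})=\frac1N\sum(x_{ij}-\hat x_{ij})^2-\frac1N\sum_{(i,j)\in S}\frac{(x_{ij}-\hat x_{ij})^2}{p_{ij}}=\frac1N\sum w_{ij}(x_{ij}-\hat x_{ij})^2 .
$$

Define

$$
\kappa=\sqrt{\ln(2\bar d^2)}\Big(\sum_{l=1}^L(a_l'/a_l)^{2/3}\Big)^{3/2},\qquad
B=\kappa\rho^{L-1}\|\hat{\boldsymbol Z}\|_F\prod_{l=1}^La_l,\qquad
Q=\sum_{(i,j)\in S}p_{ij}^{-2}.
$$

Theorem 1 of [1] asserts that if $\|\hat{\boldsymbol X}\|_\infty\le\xi$, then with probability at least $1-2/N$,

$$
\Delta(\hat{\boldsymbol X})\le\frac{C\xi B\sqrt Q}{N} \tag{2}
$$

for an absolute constant $C$.

### B. Tacit Assumptions of the Original Proof

The derivation of (2) in [1] uses four assumptions that are absent from the statement.

1. Hoeffding's inequality is applied as though $Q$ were nonrandom.
2. Display (20) of [1] absorbs $\ln N$ into a multiple of $B^2/\xi^2$. The multiple is absolute only if $B$ is at least of order $\xi\sqrt{\ln N}$.
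3. The covering theorem [4, Theorem 3.3] requires $\sigma(0)=0$.
4. That theorem concerns a fixed input matrix, whereas $\hat{\boldsymbol Z}$ is learned from the observations.

We will need only a weaker form of the first and a version of the second.

### C. Motivation

Let

$$
R=\rho^{L-1}\|\hat{\boldsymbol Z}\|_F\prod_{l=1}^L\|\hat{\boldsymbol W}_l\|_2 .
$$

If $\sigma(0)=0$, then $\|\hat{\boldsymbol X}\|_F\le R\le B$. Also, $\sqrt Q$ typically bounds the Euclidean norm of the array $(w_{ij})$. The product $B\sqrt Q$ in (2) is thus large enough to pay, by Cauchy–Schwarz, for replacing $\hat{\boldsymbol X}$ with the zero matrix. This comparison is deterministic, so it does not matter how the weights and latent variables were learned.

## IV. Theoretical Analysis

Write $\bar Q=\mathbb E\,Q=\sum p_{ij}^{-1}$. Set $h=1$ if $\sigma(0)=0$, and $h=d_x$ otherwise.

**Theorem 1.** *Assume (1). With probability at least $1-2/N$, both statements below hold simultaneously for all weights and latent variables with $\|\hat{\boldsymbol X}\|_\infty\le\xi$.*

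*(a) We have $R\le B$ and*

$$
\Delta(\hat{\boldsymbol X})\le\frac{4\xi R\sqrt Q}{N}+\frac{16\xi^2\sqrt{h\bar Q\ln N}}{N}. \tag{3}
$$

*(b) Inequality (2) holds with $C=27$, provided that*

- *(A1) $Q$ is nonrandom, or $\bar Q^2\ge16\ln N\sum p_{ij}^{-3}$; and*
- *(A2) $B\ge\xi\sqrt{h\ln N}$.*

The first term of (3) improves on the complexity term of (2), since $\kappa$ and the $\ell_{2,1}$ norms have disappeared. The second term does not involve the weights or the latent variables. If (A2) is relaxed by a factor $K$, the proof gives (2) with $C=4+23K$. Part (b) therefore covers every case in which the assumptions of Section III-B hold.

Both conditions are mild. When all $p_{ij}$ are equal, (A1) holds as soon as $16\ln N$ observations are expected. When $\sigma(0)=0$, (A2) holds as soon as the root-mean-square entry of $\hat{\boldsymbol X}$ reaches $\xi\sqrt{(\ln N)/N}$.

For data missing completely at random, let $S$ be uniform of a fixed size. Then $Q=N^2/|S|$, so (A1) is automatic. Under (A2) we obtain display (15) of [1]:

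$$
\frac1N\sum(x_{ij}-\hat x_{ij})^2-\frac1{|S|}\sum_{(i,j)\in S}(x_{ij}-\hat x_{ij})^2\le\frac{27\,\xi B}{\sqrt{|S|}} .
$$

The argument also exposes a weakness of the bound. If $\sigma(0)=0$ and $Q\ge N$, as under uniform sampling, then

$$
\|\boldsymbol X\|_F^2-\|\boldsymbol X-\hat{\boldsymbol X}\|_F^2\le2\xi\sqrt N\,\|\hat{\boldsymbol X}\|_F\le2\xi R\sqrt Q .
$$

So the complexity term is at least the whole gain of $\hat{\boldsymbol X}$ over the zero matrix.

## V. Counterexamples

Entries are observed independently throughout this section.

### A. The Printed Statement Is False

**Failure for every algorithm.** Let all $p_{ij}=N^{-2}$. With probability at least $1-1/N$, the set $S$ is empty. Then $Q=0$, and (2) says that $\hat{\boldsymbol X}=\boldsymbol X$. Any algorithm, given no observations, misses one of the all-zeros and all-ones matrices with probability at least $1/2$. For that choice of $\boldsymbol X$, (2) fails with probability at least $(1-1/N)/2$. This exceeds $2/N$ when $N\ge6$.

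**Failure at missing rate one half.** Let all $p_{ij}=1/2$ and let $\sigma$ be ReLU. Let $\boldsymbol X$ have one entry equal to 1 and the others 0. With probability $1/2$, the nonzero entry is hidden. The fine-tuning objective (12) of [1], as a function of $\boldsymbol Z$, is then

$$
\frac1n\sum_{(i,j)\in S}\hat{\mathcal G}_j(\boldsymbol z_i)^2+\lambda\|\boldsymbol Z\|_F^2+\text{const}.
$$

For $\lambda>0$ and any weights, its unique minimizer is $\hat{\boldsymbol Z}=\boldsymbol 0$. There $B=0$ but $\Delta(\hat{\boldsymbol X})=1/N$, so (2) fails for every $C$.

### B. The Role of Each Condition

The next examples use networks allowed by the norm hypotheses, with $\xi=1$ and $\hat{\boldsymbol W}_1=\boldsymbol 0$. Fix valid positive bounds $a_l,a_l'$. Rescaling $\hat{\boldsymbol Z}$ then gives $B$ any prescribed value without changing $\hat{\boldsymbol X}$. The first two examples use ReLU, so that $\hat{\boldsymbol X}=\boldsymbol 0$.

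**(A1) cannot be dropped.** On half of the entries let $p_{ij}=1$ and $x_{ij}=0$. On the others let $p_{ij}=N^{-2}$ and $x_{ij}=1$. With probability at least $1-1/(2N)$, we have $Q=N/2$ and $\Delta=1/2$. Then (2) requires $CB\ge\sqrt{N/2}$. For large $N$ this fails at $B=\sqrt{\ln N}$, although (A2) holds.

**(A2) has the right order when $\sigma(0)=0$.** Let all $p_{ij}=1/2$ and $x_{ij}=1$. Then $Q\le4N$, and $N\Delta$ is a sum of $N$ independent uniform signs. For such a sum, $\mathbb P[N\Delta>u\sqrt N]$ is asymptotic to the standard normal tail at $u$ when $u\to\infty$ and $u^3/\sqrt N\to0$ [11, Section VII.6]. Hence $N\Delta>\sqrt{N\ln N}$ with probability $N^{-1/2+o(1)}$. For large $N$, (2) at confidence $1-2/N$ therefore forces $2CB\ge\sqrt{\ln N}$.

**Sigmoid requires a dependence on $d_x$.** Let all $p_{ij}=1/2$ and $\boldsymbol X=\boldsymbol 0$. Take $L=2$ with one sigmoid hidden unit. Put $T_j=\sum_iw_{ij}$, and let entry $j$ of $\hat{\boldsymbol W}_2$ be 2 if $T_j>0$ and 0 otherwise. Then $N\Delta=\sum_j\max(T_j,0)$.

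These terms are independent with variance at most $n$. By symmetry and Hölder's inequality, each has mean at least $\frac12(\mathbb ET_j^2)^{3/2}(\mathbb ET_j^4)^{-1/2}\ge\sqrt{n/12}$. Chebyshev's inequality gives $N\Delta\ge d_x\sqrt n/4$ with probability $1-O(1/d_x)$. For large $d_x$, (2) therefore forces $8CB\ge\sqrt{d_x}$.

## VI. Conclusions

Once corrected, the generalization bound of [1] follows from Cauchy–Schwarz and a scalar tail estimate. The proof handles learned latent variables and gives a smaller complexity term. One gap remains for activations with $\sigma(0)\ne0$, which the original argument does not cover. There our sufficient threshold for $B$ is $\xi\sqrt{d_x\ln N}$, while our example only forces order $\xi\sqrt{d_x}$.

## Appendix: Proof for Theorem 1

We write $k$ for an entry $(i,j)$. The only probabilistic tool is the following lemma, due in substance to [6], [7].

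**Lemma 1.** *Assume (1). Let $c_k\ge0$ be nonrandom, and let $u,V>0$ with $\sum c_k^2/p_k\le V$. Then*

$$
\mathbb P\Big[\sum w_kc_k>u\Big]\le e^{-u^2/(2V)} .
$$

*Proof.* Put $\theta=u/V$ and $s_k=\theta c_k/p_k$. Write $e^{-s_km_k}=e^{-s_k}+(1-e^{-s_k})(1-m_k)$. Both coefficients are nonnegative, so we may expand the product over $k$ and apply (1) to each term:

$$
\mathbb E\prod_ke^{-s_km_k}\le\prod_k\big(1-p_k+p_ke^{-s_k}\big)\le\exp\sum_kp_k\big(-s_k+s_k^2/2\big).
$$

The last step uses $1+v\le e^v$ and $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Multiplying by $e^{\theta\sum c_k}$ gives $\mathbb E\,e^{\theta\sum w_kc_k}\le e^{\theta^2V/2}$. Markov's inequality finishes the proof. ∎

**Proof of (a).** Since $\bar d\ge2$, we have $\kappa a_1\ge a_1'\ge\|\hat{\boldsymbol W}_1\|_F\ge\|\hat{\boldsymbol W}_1\|_2$. Hence $R\le B$.

Put $t=2\sqrt{h\bar Q\ln N}\ge2$. We must show that $N\Delta(\hat{\boldsymbol X})\le4\xi R\sqrt Q+8\xi^2t$. Since $w_k\le1$, we always have $N\Delta(\hat{\boldsymbol X})\le4\xi^2N$, so we may assume $t\le N/2$. By Lemma 1, each fixed array with $0\le c_k\le\gamma$ satisfies

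$$
\sum w_kc_k\le\gamma t\quad\text{except with probability at most }N^{-2h}. \tag{4}
$$

Taking $c_k=1$ gives $\sum w_k\le N/2$. As $w_k^2=m_k/p_k^2+2w_k-1$, this yields

$$
\sum w_k^2=Q+2\sum w_k-N\le Q. \tag{5}
$$

Let $\boldsymbol y$ be $\hat{\mathcal G}(\boldsymbol 0)$ with its coordinates clipped to $[-\xi,\xi]$, and let $\boldsymbol Y$ have all rows equal to $\boldsymbol y^\top$. The generator is Lipschitz with constant $\rho^{L-1}\prod_l\|\hat{\boldsymbol W}_l\|_2$, and clipping cannot increase the distance to a row of $\hat{\boldsymbol X}$. Thus $\|\hat{\boldsymbol X}-\boldsymbol Y\|_F\le R$. The map $v\mapsto(x_k-v)^2$ is $4\xi$-Lipschitz on $[-\xi,\xi]$, so Cauchy–Schwarz and (5) give

$$
N\Delta(\hat{\boldsymbol X})-N\Delta(\boldsymbol Y)\le4\xi\sum|w_{ij}|\,|\hat x_{ij}-y_j|\le4\xi R\sqrt Q .
$$

It remains to show that $N\Delta(\boldsymbol Y)\le8\xi^2t$.

*Case $\sigma(0)=0$.* Here $\boldsymbol Y=\boldsymbol 0$, and (4) with $c_k=x_k^2$ gives $N\Delta(\boldsymbol Y)\le\xi^2t$.

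*Case $\sigma(0)\ne0$.* Divide $[-\xi,\xi]^{d_x}$ into $N^{d_x}$ closed cubes of side $2\xi/N$. For each cube $I$, apply (4) to

$$
c^I_{ij}=\min_{\boldsymbol b\in I}(x_{ij}-b_j)^2\in[0,4\xi^2].
$$

The probability that any of these estimates fails is at most $N^{d_x}N^{-2d_x}\le1/N$. For a cube containing $\boldsymbol y$, we have $0\le(x_{ij}-y_j)^2-c_{ij}^I\le8\xi^2/N$. Since $w_k\le1$, it follows that $N\Delta(\boldsymbol Y)\le4\xi^2t+8\xi^2\le8\xi^2t$.

In both cases, the events used do not depend on the weights or the latent variables. Their total failure probability is at most $N^{-2}+N^{-1}$.

**Proof of (b).** If $Q$ is nonrandom, then $Q=\bar Q$. Otherwise apply Lemma 1 with $c_k=1/p_k$, $u=\bar Q/2$ and $V=\sum p_k^{-3}$. Since $\sum w_k/p_k=\bar Q-Q$, condition (A1) gives $\bar Q\le2Q$ except with probability at most $N^{-2}$. Now (3), $R\le B$ and (A2) yield

$$
N\Delta(\hat{\boldsymbol X})\le(4+16\sqrt2)\,\xi B\sqrt Q\le27\,\xi B\sqrt Q .
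$$

The failure probability for (a) and (b) together is at most $N^{-1}+2N^{-2}\le2/N$. ∎
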